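# Implementing Optimal Outcomes in Social Computing: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many online Q&A forums pay one reward for the best answer and a smaller one for every other answer. Ghosh and Hummel studied this mechanism when agents with independent, identically distributed abilities decide only whether to contribute, at a common positive cost. They showed that if the ranking and the designer's objective are monotone in quality, the rewards can be set so that the unique symmetric threshold equilibrium is optimal among all symmetric strategies.

We give a short, self-contained proof of this theorem. We fix an optimal threshold, obtain the rewards from one linear equation, and verify equilibrium and uniqueness by monotonicity. The proof needs no equilibrium existence theorem and no continuity of the equilibrium, the ranking, or the objective. When the ranking is perfect or strictly increasing in quality, it also excludes every other symmetric equilibrium. The same formula recovers Ghosh and Hummel's implementation theorem for endogenous effort, under their bound on the marginal cost of effort.

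## 1 Introduction

The owner of a Q&A site cannot choose who answers a question. She can only announce rewards, after which each user decides whether an answer is worth the trouble. The common *best contribution* mechanism $\mathcal{M}_B(p_B,p_C)$ gives her just two numbers to set: $p_B$ points for the winning answer and $p_C$ points for each of the others. Her preferences may be far more complicated. For instance, she may want several good answers, but not so many that the best are hard to find.

Are two numbers enough? The main theorem of Ghosh and Hummel [2, Theorem 3.3] says that they are when quality is determined by ability. Even with the ratio $p_B/p_C$ fixed in advance, the designer can do as well in equilibrium as she could by dictating a common strategy to the agents, provided that higher quality never hurts her or a contributor's chance of winning.

The proof in [2] first solves the game for *every* pair of rewards. It obtains an equilibrium from a general existence theorem for symmetric mixed equilibria, shows that this equilibrium is pure and unique, and proves that its threshold moves continuously with the rewards. It then shows that some threshold is optimal for the designer, and reaches that threshold by an intermediate value argument.

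**Our Contributions.** We show that it is enough to solve the game for *one* pair of rewards, which can be written down. The designer knows which threshold $t$ she wants, so she knows how often an agent of ability $t$ will win if everyone uses it. Making this agent indifferent is then a linear equation in the rewards. An agent's gain from contributing rises with her ability and falls as her rivals contribute more, and these two facts turn the one indifference into an equilibrium. Their strict versions give uniqueness.

This proves the theorem in full (§3), with explicit rewards, for every reward ratio, for noisy rankings, and for objectives that are not monotone in the number of contributions. The existence theorem, the continuity theorem and the search over rewards all disappear, as do the separate cases for full and zero participation. The continuity assumptions that [2] places on the ranking and the objective are not used. In §4 we use the same formula to prove the positive result for endogenous effort [2, Theorem 4.4], under its original condition on marginal costs.

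### 1.1 Related Work

The model and both implementation theorems are due to [2], and so are two ingredients of our proof. One is the comparison of an arbitrary strategy with the threshold strategy that has the same participation probability. The other is the indifference equation and its monotonicity in the threshold, which [2] uses for uniqueness, continuity and comparative statics. We use this equation to construct the mechanism.

Describing entry by a break-even type is standard in auctions with entry costs; see Samuelson [5]. The closest later work is by Ghosh and Kleinberg [3, Proposition 3.1], who characterize the threshold equilibria of rank-order contests in this way. Xia, Qin, Yu and Liu [6, Theorem 7] construct such an equilibrium for top-$K$ rewards. Both results take the rewards as given and assume that contributions are ranked perfectly, so neither yields the theorem of [2]. Choosing a target equilibrium first and solving for the rewards is also a familiar idea, used for example by Bayraktar and Zhang [1, §5.1] in mean field ranking games.

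To show that thresholds are optimal, we replace the stochastic dominance argument of [2] by the sign inequality from the proof of the Neyman–Pearson lemma [4], applied to one agent at a time as in a standard hybrid argument. None of these works is invoked in the proofs below.

## 2 Model

We use the model of [2]. There are $n\ge2$ agents. Their privately known abilities are independent draws from a CDF $F$ on $[0,1]$ that is atomless and strictly increasing. Until §4, the quality of a contribution equals its author's ability. All functions are taken to be Borel measurable.

*Actions.* An agent may contribute, at cost $c_C>0$. She may instead rate, for a net payoff of $p_R-c_R$ if someone else contributes and $0$ otherwise, or stay out, for a payoff of $0$. The choice between rating and staying out affects nobody else, so we let a non-contributor take the better of the two and write
$$r=\max\{p_R-c_R,\,0\}.$$

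**Mechanisms.** The mechanism $\mathcal{M}_B(p_B,p_C)$, with $p_B>p_C\ge0$, pays $p_B$ to one winning contributor and $p_C$ to every other contributor. Let $\pi(x,S)$ be the probability that quality $x$ wins when the rival contributions have the multiset of qualities $S$. We assume that $\pi(x,S)$ is nondecreasing in $x$, and does not increase when a contribution is added to $S$.

A lone contributor wins. Two contributors of equal quality face the same multiset of rivals and cannot both win. Hence
$$\pi(x,\emptyset)=1,\qquad \pi(b,S)\le\tfrac12\quad\text{for } b\in S. \tag{1}$$

These weak assumptions suffice for the theorem as stated in [2], which asserts uniqueness among symmetric *threshold* equilibria. To exclude other symmetric equilibria, [2] uses strict monotonicity of the winning probability, while also allowing perfect rankings. The following condition covers both cases.

**Definition 2.1.** *The ranking $\pi$ is* responsive *if $\pi(x,S)<\pi(y,S)$ whenever $S$ is nonempty and all its elements lie in the interval $(x,y)$.*

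**Solution Concept.** A strategy is a function $\sigma:[0,1]\to[0,1]$ giving the probability of contributing at each ability. The *threshold strategy* $\tau_t$ is the indicator of $[t,1]$. Let $S_\sigma$ be the random multiset of qualities contributed by $n-1$ agents who each use $\sigma$. Against these rivals, the gain from contributing rather than not contributing at ability $x$ is
$$g(x,\sigma)=E\Big[\,p_C+(p_B-p_C)\,\pi(x,S_\sigma)-c_C-r\,\mathbf 1\{S_\sigma\ne\emptyset\}\Big]. \tag{2}$$
Thus $\sigma$ is a symmetric Bayes–Nash equilibrium when $\sigma(x)=1$ wherever $g(x,\sigma)>0$, and $\sigma(x)=0$ wherever $g(x,\sigma)<0$. Changing $\sigma$ on an $F$-null set does not affect $g(\cdot,\sigma)$, and we identify strategies that agree almost everywhere.

**Mechanism Designer's Objective.** The designer receives utility $V(S)$ from the multiset $S$ of all contributed qualities. For each fixed number of contributions, $V$ is nondecreasing in each quality. Its dependence on the number of contributions is arbitrary. Note that $V$ is bounded, since for each size $|S|\le n$ it lies between its values at all-zero and all-one qualities. As in [2], a strategy is *optimal* if it maximizes $E[V]$ among symmetric strategies.

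## 3 Homogeneous Effort

We first show that indifference at a single ability determines the equilibrium (§3.1). We then choose that ability optimally and solve for the rewards (§3.2).

### 3.1 Equilibrium Analysis

The expression inside the expectation in (2) is nondecreasing in $x$, and does not increase when rival contributions are added. If $\sigma\le\sigma'$, we can arrange that $S_\sigma\subseteq S_{\sigma'}$: give each rival one ability and one uniform random number in $[0,1]$, and let her contribute when this number is below her contribution probability. Therefore
$$g(x,\sigma)\text{ is nondecreasing in }x\text{ and nonincreasing in }\sigma. \tag{3}$$

**Lemma 3.1** (Verification). *Suppose that $p_B>p_C$ and that $g(t,\tau_t)=0$ for some $t\in[0,1]$. Then:*

*(a) $\tau_t$ is the unique symmetric threshold equilibrium.*

*(b) If $\pi$ is responsive, $\tau_t$ is the unique symmetric equilibrium, pure or mixed.*

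*Proof.* (a) By (3), $g(x,\tau_t)$ is at most $0$ for $x<t$ and at least $0$ for $x\ge t$. So $\tau_t$ is an equilibrium.

Suppose that two thresholds $u<v$ both gave equilibria. Almost every ability $x\in(u,v)$ contributes in the first and abstains in the second, so for such an $x$,
$$g(x,\tau_u)\ge0\ge g(x,\tau_v).$$
But raising the rivals' threshold from $u$ to $v$ only removes rival contributions, so it never lowers the expression in (2). With positive probability all rivals have abilities in $(x,v)$. On this event, by (1), the change raises the winning probability of $x$ from at most $\frac12$ to $1$. Hence $g(x,\tau_u)<g(x,\tau_v)$, a contradiction.

(b) For $x<y$ and any strategy $\sigma$, responsiveness gives
$$g(x,\sigma)<g(y,\sigma)\quad\text{if }\int_x^y\sigma\,dF>0, \tag{4}$$
because with positive probability all rivals contribute with qualities in $(x,y)$.

Let $\sigma$ be a symmetric equilibrium, and suppose that $\int_0^t\sigma\,dF>0$. Since $F$ is atomless, we can split $[0,t]$ into two intervals that each carry a positive part of this integral. Pick $x$ in the left interval with $\sigma(x)>0$. By (4), $g(t,\sigma)>g(x,\sigma)\ge0$. Every ability in $[t,1]$ therefore contributes, that is, $\sigma\ge\tau_t$. But then (3) gives $g(t,\sigma)\le g(t,\tau_t)=0$, a contradiction.

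So $\sigma\le\tau_t$ almost everywhere. For every $y>t$, (3) and (4) now give $g(y,\sigma)\ge g(y,\tau_t)>g(t,\tau_t)=0$, so $\sigma(y)=1$. Thus $\sigma=\tau_t$. □

### 3.2 Implementability

Next we find the threshold that the designer should aim for.

**Lemma 3.2** (Optimal threshold). *Some threshold strategy $\tau_t$ is optimal.*

*Proof.* Given a strategy $\sigma$, choose $s$ with $1-F(s)=\int\sigma\,dF$, so that $\int(\tau_s-\sigma)\,dF=0$. Switch the agents from $\sigma$ to $\tau_s$ one at a time. At each switch, condition on the multiset $S$ contributed by the other agents, and let $\phi(x)$ be the value of $V$ when quality $x$ is added to $S$. The designer's conditional expected utility changes by
$$\int\big(\tau_s(x)-\sigma(x)\big)\big(\phi(x)-V(S)\big)\,dF(x)=\int\big(\tau_s(x)-\sigma(x)\big)\big(\phi(x)-\phi(s)\big)\,dF(x)\ \ge\ 0.$$
The equality holds because $\tau_s-\sigma$ integrates to zero. The inequality holds because both factors are nonpositive for $x<s$ and nonnegative for $x\ge s$. So $\tau_s$ is at least as good as $\sigma$.

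Two thresholds $s,s'$ produce the same outcome unless some ability falls between them. Their expected utilities thus differ by at most $2n\sup|V|\cdot|F(s)-F(s')|$. Expected utility is therefore continuous in the threshold, and attains its maximum at some $t\in[0,1]$. □

The main theorem now follows by substitution.

**Theorem 3.1** (Ghosh and Hummel [2, Theorem 3.3], with explicit rewards). *In the model of §2, fix any $p_R$ and any ratio $\rho>1$. Let $\tau_t$ be an optimal threshold strategy, and set*
$$p_C=\frac{c_C+r\,\big(1-F(t)^{n-1}\big)}{1+(\rho-1)\,E[\pi(t,S_{\tau_t})]},\qquad p_B=\rho\,p_C. \tag{5}$$
*Then the unique symmetric threshold equilibrium of $\mathcal{M}_B(p_B,p_C)$ is $\tau_t$, and so it maximizes the designer's expected utility among symmetric strategies. If $\pi$ is responsive, there is no other symmetric equilibrium.*

*Proof.* An optimal $\tau_t$ exists by Lemma 3.2. The numerator in (5) is positive and the denominator is at least $1$, so $p_B>p_C>0$. Since $\Pr(S_{\tau_t}\neq\emptyset)=1-F(t)^{n-1}$, substituting (5) into (2) gives $g(t,\tau_t)=0$. Apply Lemma 3.1. □

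The ranking enters the rewards only through the number $E[\pi(t,S_{\tau_t})]$, which equals $F(t)^{n-1}$ for perfect rankings.

The conditions $n\ge2$ and $c_C>0$ are implicit in [2], and the theorem needs both. If $n=1$, the gain does not depend on ability, so an interior threshold is never the unique threshold equilibrium. If $c_C=r=0$, positive rewards make everyone contribute, whatever the designer wants. The last sentence of the theorem also needs some strictness in the ranking: if the winner is drawn uniformly at random, every strategy with the same participation probability as $\tau_t$ is an equilibrium.

## 4 Endogenous Effort

Now let a contributor of ability $a$ also choose an effort $e\in[0,1]$. She produces quality $q(a,e)$, normalized to lie in $[0,1]$, and pays $c(e)\ge0$. Both functions are continuously differentiable and increasing, with $c(1)>0$.

Raising every contributor's effort to $1$ cannot lower $V$. Applying Lemma 3.2 to the objective $S\mapsto V(\{q(a,1):a\in S\})$ therefore gives an optimal strategy of the following form: contribute exactly when $a\ge t$, and use full effort. Fix this $t$, and let $h=1-F(t)^{n-1}$.

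The hypothesis below is the marginal cost condition of [2]. As in the proof there, it is imposed whenever there are at least two contributions in total.

**Theorem 4.1** (Ghosh and Hummel [2, Theorem 4.4]). *Fix $p_R\ge0$ and $\rho>1$. Suppose that for every $a$ and every nonempty $S$, the function $e\mapsto\pi(q(a,e),S)$ is differentiable on $[0,1]$ and satisfies*
$$c'(e)\le\Big(1-\frac1\rho\Big)\,c(0)\,h\,\frac{\partial}{\partial e}\pi(q(a,e),S). \tag{6}$$
*Then there are rewards with $p_B/p_C=\rho$ under which the optimal strategy above is an equilibrium.*

*Proof.* Let $S^*$ be the multiset of qualities contributed by $n-1$ rivals who follow the optimal strategy. As in (5), set
$$p_C=\frac{c(1)+rh}{1+(\rho-1)\,E[\pi(q(t,1),S^*)]},\qquad p_B=\rho\,p_C.$$
The denominator is at most $\rho$, so $p_B\ge c(1)\ge c(0)$, and hence $p_B-p_C\ge(1-1/\rho)\,c(0)$. By (6), for every $a$ and every nonempty $S$,
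$$(p_B-p_C)\,h\,\pi(q(a,e),S)-c(e)$$
is nondecreasing in $e$. If $h>0$, average this over $S=S^*$ conditional on $S^*\ne\emptyset$, an event of probability $h$. The result is a contributor's expected payoff, up to a term that does not depend on $e$. If $h=0$, there are no rival contributions and (6) forces $c$ to be constant. In both cases full effort is a best choice for every contributor.

At full effort, the gain from contributing is nondecreasing in ability, and it is zero at $t$ by the choice of $p_C$. So contributing exactly when $a\ge t$ is a best response. □

## 5 Discussion

Finding the threshold induced by given rewards is a nonlinear equilibrium problem, whereas finding the rewards that induce a given threshold is a linear equation. Implementation requires only the second. For this reason we have not needed, and have not reproved, the results of [2] on existence and continuity of equilibria for arbitrary rewards.

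As in [2], our optimality and uniqueness statements concern symmetric strategies only. For asymmetric equilibria, and for the obstruction that perfect rankings create when effort is endogenous, see [2, §3.3 and Theorem 4.3].
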